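# On the Best Least Squares Fit in Hartley-type Algebras: a Short Proof by Generating Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Di Fiore, Fanelli and Zellini showed that the eigenvalues of the best least squares fit to $T^TT$, where $T$ is an $n\times n$ Toeplitz matrix, are computable in $O(n\log n)$ arithmetic operations in the $(\pm1)$-circulant algebras and in five Hartley-type algebras. We derive this result, for all eight Hartley-type algebras at once, from a single polynomial identity. We also obtain their explicit formulas for the fit to an arbitrary matrix by one Fourier inversion.

## 1 Introduction

A standard way to precondition a matrix $A$ is to use its nearest element $\mathcal L_A$, in the Frobenius norm, in an algebra $\mathcal L$ diagonalized by a fast transform. For symmetric Toeplitz matrices this was done with circulants in [7], with the Hartley algebra in [2], and with other algebras of Hartley type (Ht) in [9], [1]. The family of eight Ht algebras is described in [4].

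A nonsymmetric Toeplitz system leads, through the normal equations, to $A=T^TT$. The fit must then be found without forming $A$. This problem was solved for circulants in [15], [6], for sine and cosine algebras by Potts and Steidl [13], and for Ht algebras by Di Fiore, Fanelli and Zellini [8]. The main result of [8] on $\mathcal L_A$ consists of the $O(n\log n)$ bound (Theorems 3.3, 3.5 and Corollary 3.8 there) and the explicit formulas behind it (Theorem 3.7 there). We give a new proof of all four statements. The quasi-Newton part of [8] is independent of them and is not considered here.

The proof in [8] computes the coordinates of $\mathcal L_A$ in a basis of $\mathcal L$, one algebra at a time. It uses an inverse Gram matrix and further formulas from [9], together with two change-of-basis lemmas. It also needs the sums of $T^TT$ along diagonals and antidiagonals, which are found, following [13], by splitting $T$ into triangular parts and solving difference equations.

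These steps can all be avoided by computing the eigenvalues directly. Each eigenvector combines at most two conjugate Fourier vectors. Hence the eigenvalues depend only on values of the polynomial $A(x,y)=\sum A_{ij}x^iy^j$ at $y=x$ and $y=1/x$. For $A=T^TT$, the product $(1-xy)A(x,y)$ has a six-term expression. The first value follows from it by a division, and the second by a differentiation.

The tools are classical, and our contribution is the proof assembled from them. The six-term expression is the displacement structure of $T^TT$ [11], [5], written with generating functions as in [10]. Division in a displacement equation is used in [14] to find the off-diagonal entries of a transformed matrix, also for Ht transforms. Differentiation is the device of the confluent Christoffel–Darboux formula; a related fast evaluation for inverses of Toeplitz matrices is due to Musicus [12]. The only outside result we use is that a discrete Fourier transform (DFT) of any length $n$, and hence a Toeplitz matrix-vector product, costs $O(n\log n)$ arithmetic operations (a.o.) [3]. As usual, roots of unity are regarded as given.

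In Section 2 we define the algebras and express the eigenvalues of $\mathcal L_A$ through $A(x,y)$. In Section 3 we prove the complexity bound and then, independently, the explicit formulas.

## 2 The Best Least Squares Fit in Hartley-type Algebras

Indices run from $0$ to $n-1$, and $\mathbf i=\sqrt{-1}$. We write $J$ for the reversal matrix, $d(\mathbf z)$ for the diagonal matrix with diagonal $\mathbf z$, and $(X,Y)=\sum\overline{X_{ij}}Y_{ij}$.

Let $U$ be unitary with columns $\mathbf u_k$, and let $\mathcal L=sd\,U=\{Ud(\mathbf z)U^*:\mathbf z\in\mathbb C^n\}$. Since $\|Ud(\mathbf z)U^*-A\|_F=\|d(\mathbf z)-U^*AU\|_F$, we have the familiar formula

$$\mathcal L_A=Ud(\mathbf a)U^*=\sum_k a_k\mathbf u_k\mathbf u_k^*,\qquad a_k=\mathbf u_k^*A\mathbf u_k. \tag{2.1}$$

Fix $\sigma=\pm1$ and set

$$\Omega=\{x\in\mathbb C:x^n=\sigma\},\qquad \mathbf v(x)=[1\ x\ \cdots\ x^{n-1}]^T .$$

The vectors $\mathbf v(x)/\sqrt n$, $x\in\Omega$, are the columns of a unitary matrix. Its algebra is the algebra $\mathcal C_\sigma$ of $\sigma$-circulants.

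Let $0\le\theta_0<\dots<\theta_{n-1}<2\pi$ be the arguments of the points of $\Omega$, and let $\operatorname{cas}=\cos+\sin$. Four of the Ht transforms are

$$\frac1{\sqrt n}\Big(\operatorname{cas}\big((j+\tfrac s2)\theta_k\big)\Big)_{j,k=0}^{n-1},\qquad \sigma=\pm1,\quad s\in\{0,1\}. \tag{2.2}$$

We label them by $\varepsilon=-1$. The other four, labelled by $\varepsilon=1$, are obtained from (2.2) as follows: each pair of columns with angles $\theta$ and $2\pi-\theta$, $0<\theta<\pi$, is replaced by its sum and its difference, divided by $\sqrt2$. The order and signs of the columns do not affect the algebra. The names used in [8] are:

| $(\sigma,s)$ | $(1,0)$ | $(1,1)$ | $(-1,0)$ | $(-1,1)$ |
|---|---|---|---|---|
| $\varepsilon=-1$ | $\mathcal H$ | $\delta$ | $\mathcal K$ | $\gamma$ |
| $\varepsilon=1$ | $\alpha$ | $\eta$ | $\beta$ | $\mu$ |

By Euler's formula, every column of each of these ten unitary matrices has the form

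$$\mathbf u=\lambda\mathbf v(x)+\kappa\mathbf v(\bar x),\qquad x\in\Omega, \tag{2.3}$$

with explicit constants $\lambda,\kappa$. If $x=\pm1$, the two vectors coincide and we take $\kappa=0$. In terms of the generating function $A(x,y)=\mathbf v(x)^TA\mathbf v(y)$, the corresponding eigenvalue of $\mathcal L_A$ is

$$\mathbf u^*A\mathbf u=|\lambda|^2A(\bar x,x)+|\kappa|^2A(x,\bar x)+\lambda\bar\kappa A(x,x)+\bar\lambda\kappa A(\bar x,\bar x). \tag{2.4}$$

Thus $\mathbf a$ is obtained in $O(n)$ a.o. from the values $A(x,\bar x)$ for $x\in\Omega$ and $A(x,x)$ for $x\in\Omega\setminus\{\pm1\}$.

## 3 $\mathcal L_A$ as a Preconditioner of the Normal Equations

### Computing $\mathcal L_{T^TT}$

**Theorem 3.1** *Let $T=(t_{i-j})$ be an $n\times n$ Toeplitz matrix, and let $\mathcal L=sd\,U$ be $\mathcal C_{\pm1}$ or one of the eight Ht algebras. Then the vector $\mathbf a$ such that $P:=\mathcal L_{T^TT}=Ud(\mathbf a)U^*$ can be computed in $O(n\log n)$ a.o. If $T$ is real and nonsingular, then $P$ is real symmetric positive definite, and a system $P\mathbf z=\mathbf w$ can be solved in $O(n\log n)$ a.o.*

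Let $A=T^TT$. We form two polynomials from the entries of $T$, and two from the first and last columns of $A$:

$$p(x)=\sum_{i=1}^{n-1}t_{-i}x^i,\qquad q(x)=\sum_{i=1}^{n-1}t_{n-i}x^i,$$

$$b(x)=\tfrac12A_{00}+\sum_{i=1}^{n-1}A_{i0}x^i,\qquad c(x)=\sum_{i=1}^{n-1}A_{i-1,n-1}x^i+\tfrac12A_{n-1,n-1}x^n .$$

**Lemma 3.2** *We have*

$$(1-xy)A(x,y)=p(x)p(y)-q(x)q(y)+b(x)+b(y)-c(x)y^n-x^nc(y). \tag{3.1}$$

*Proof.* The coefficient of $x^iy^j$ on the left is $A_{ij}-A_{i-1,j-1}$, where entries outside the matrix are zero. For $1\le i,j\le n-1$ it equals

$$\sum_{k=0}^{n-1}t_{k-i}t_{k-j}-\sum_{k=1}^{n}t_{k-i}t_{k-j}=t_{-i}t_{-j}-t_{n-i}t_{n-j},$$

which gives the terms in $p$ and $q$. If $i=0$ or $j=0$, it equals $A_{ij}$. If $i=n$ or $j=n$, it equals $-A_{i-1,j-1}$. Since $A$ is symmetric, these border coefficients give the terms in $b$ and $c$. $\square$

*Proof of Theorem 3.1.* Setting $y=x$ in (3.1) gives

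$$A(x,x)=\frac{p(x)^2-q(x)^2+2b(x)-2\sigma c(x)}{1-x^2},\qquad x\in\Omega\setminus\{\pm1\}. \tag{3.2}$$

Write $\dot f(x)=xf'(x)$. Applying $x\,\partial/\partial x$ to (3.1) and then setting $y=1/x$ gives

$$A(x,\bar x)=\dot q(x)q(\bar x)-\dot p(x)p(\bar x)-\dot b(x)+\sigma\dot c(x)+n\sigma c(\bar x),\qquad x\in\Omega. \tag{3.3}$$

The coefficients of $b$ and $c$ are found by multiplying $T^T$ by the first and last columns of $T$. Each of the eight polynomials $p,q,b,c,\dot p,\dot q,\dot b,\dot c$ is then evaluated on $\Omega=\overline\Omega$ by a diagonal scaling and one DFT. Now (3.2), (3.3) and (2.4) yield $\mathbf a$ in $O(n)$ further a.o.

Let $T$ be real and nonsingular. Then $a_k=\|T\mathbf u_k\|^2>0$, so $P$ is hermitian positive definite. It is real in the Ht case because $U$ is real. It is real for $\mathcal C_\sigma$ because conjugation permutes the terms of (2.1). Finally, by (2.3), $U$ is the matrix with columns $\mathbf v(x)$, $x\in\Omega$, times a matrix with at most $2n$ nonzero entries. So $P^{-1}\mathbf w=Ud(\mathbf a)^{-1}U^*\mathbf w$ costs two DFTs and $O(n)$ a.o. $\square$

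### Explicit formulas for $\mathcal L_A$

From now on $A\in\mathbb C^{n\times n}$ is arbitrary. For $k\in\mathbb Z$, define its wrapped diagonal and antidiagonal sums

$$\varphi_k=\sum_{m\in\mathbb Z}\sigma^m\sum_{i-j=k+mn}A_{ij},\qquad \psi_k=\sum_{m\in\mathbb Z}\sigma^m\sum_{i+j=k+mn}A_{ij}.$$

The mean of $x^l$ over $\Omega$ is $\sigma^m$ if $l=mn$, and is zero if $n\nmid l$. Therefore

$$\varphi_k=\frac1n\sum_{x\in\Omega}A(x,\bar x)x^{-k},\qquad \psi_k=\frac1n\sum_{x\in\Omega}A(x,x)x^{-k}. \tag{3.4}$$

**Theorem 3.3** *We have $[(\mathcal C_\sigma)_A]_{ij}=\varphi_{i-j}/n$. For the Ht algebra $\mathcal L$ with parameters $\sigma,s,\varepsilon$,*

$$[\mathcal L_A]_{ij}=\frac{\varphi_{i-j}+\varphi_{j-i}+\psi_{i+j}+\varepsilon\psi_{-i-j-2s}}{2n}-\frac{1+\varepsilon}2N_{ij}, \tag{3.5}$$

*where $N=n^{-2}\sum_{x\in\Omega\cap\{\pm1\}}A(x,x)\mathbf v(x)\mathbf v(x)^T$.*

*Proof.* By (2.1), $[(\mathcal C_\sigma)_A]_{ij}=n^{-2}\sum_{x\in\Omega}A(\bar x,x)x^{i-j}$. This equals $\varphi_{i-j}/n$ by (3.4).

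For the Ht case, let $x=e^{\mathbf i\theta}\in\Omega$ with $0<\theta<\pi$, and put $\tau_j=(j+\frac s2)\theta$. The columns of (2.2) with angles $\theta$ and $2\pi-\theta$ have entries

$$\frac{\operatorname{cas}\tau_j}{\sqrt n}=\sqrt{\tfrac2n}\sin(\tau_j+\tfrac\pi4),\qquad \frac{(-1)^s\operatorname{cas}(-\tau_j)}{\sqrt n}=(-1)^s\sqrt{\tfrac2n}\cos(\tau_j+\tfrac\pi4).$$

Passing to their normalized sum and difference removes the phase $\pi/4$. So, for either value of $\varepsilon$, the two columns of $U$ are, up to sign, the real part $\mathbf u$ and the imaginary part $\mathbf w$ of $\sqrt{2/n}\,\zeta\,\mathbf v(x)$, where $\zeta^4=\varepsilon x^{2s}$.

The matrices $E_\pm=\mathbf u\mathbf u^T\pm\mathbf w\mathbf w^T$ have entries

$$[E_+]_{ij}=\frac{x^{i-j}+x^{j-i}}n,\qquad [E_-]_{ij}=\frac{\zeta^2x^{i+j}+\zeta^{-2}x^{-i-j}}n .$$

The two columns therefore contribute $\frac12(E_+,A)E_++\frac12(E_-,A)E_-=F(x)+F(\bar x)$ to the sum (2.1), where

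$$[F(x)]_{ij}=\frac{A(x,\bar x)\,(x^{i-j}+x^{j-i})+A(x,x)\,(x^{-i-j}+\varepsilon x^{i+j+2s})}{2n^2}.$$

A real point $x\in\Omega$ has the single column $\mathbf v(x)/\sqrt n$. It contributes $N_x=n^{-2}A(x,x)\mathbf v(x)\mathbf v(x)^T$, whereas $F(x)=\frac{3+\varepsilon}2N_x$. Hence

$$\mathcal L_A=\sum_{x\in\Omega}F(x)-\frac{1+\varepsilon}2N,$$

and (3.4) turns this into (3.5). $\square$

It remains to read off Theorem 3.7 of [8] in its original form. Let $\mathbf r,\tilde{\mathbf r},\mathbf h,\tilde{\mathbf h}\in\mathbb C^n$ have as $k$th components the sums of $A_{ij}$ over $j-i=k$, $i-j=k$, $i+j=k$ and $i+j=2n-2-k$, respectively. Components with an index outside $0,\dots,n-1$ are zero. Let $Z$ be the shift defined by $(Z\mathbf w)_k=w_{k+1}$, and set

$$\mathbf e_0=[1\,0\cdots0]^T,\quad \mathbf e=[1\,0\,1\,0\cdots]^T,\quad \mathbf o=[0\,1\,0\,1\cdots]^T,\quad D=\operatorname{diag}(\tfrac12,1,\dots,1).$$

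**Corollary 3.4** *For $\mathcal L\in\{\mathcal C_{\pm1},\mathcal H,\mathcal K,\eta,\mu\}$ we have $\mathcal L_A=Ud(U^T\mathbf z)d(U^T\mathbf e_0)^{-1}U^*$, where $\mathbf z^T$ is the first row of $\mathcal L_A$. For $\mathcal C_\sigma$,*

$$\mathbf z=\mathbf f_A:=\tfrac1n(\mathbf r+\sigma JZ\tilde{\mathbf r}).$$

*For $\mathcal H$ and $\mathcal K$,*

$$\mathbf z=\tfrac12(\mathbf f_A+\mathbf f_{A^T})+\tfrac1{2n}\big[(I-\sigma JZ)\mathbf h-((Z^2)^T-\sigma ZJ)\tilde{\mathbf h}-(h_0+\sigma\tilde h_{n-2})\mathbf e_0\big].$$

*For $\eta$ and $\mu$, with $M=\mathbf e\mathbf e^T+\mathbf o\mathbf o^T+\sigma J(\mathbf e\mathbf o^T+\mathbf o\mathbf e^T)$,*

$$\mathbf z=\tfrac12(\mathbf f_A+\mathbf f_{A^T})+\tfrac1{2n}(I+\sigma ZJ)(\mathbf h+\tilde{\mathbf h})-\tfrac1{n^2}MD(\mathbf r+\tilde{\mathbf r}).$$

*For $\eta$ and $\mu$ we also have*

$$\mathcal L_A=(\mathcal C_\sigma)_{(A+A^T)/2}+J(\mathcal C_\sigma)_{(JA+AJ)/2}+JR, \tag{3.6}$$

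*where $R$ is a symmetric $\sigma$-circulant, and $R=0$ if $\mathcal L=\mu$ and $n$ is even.*

*Proof.* By (2.1), $U^T\mathbf z=d(\mathbf a)U^T\mathbf e_0$. The entries of $U^T\mathbf e_0$ are, up to sign, $1/\sqrt n$, $\sqrt{2/n}\cos\frac\theta2$ or $\sqrt{2/n}\sin\frac\theta2$ with $0<\theta<\pi$. None is zero, so the representation holds.

To find $\mathbf z$, put $i=0$, $j=k$ in Theorem 3.3. By definition, $\varphi_k(A)=\varphi_{-k}(A^T)$ and

$$\varphi_{-k}=r_k+\sigma\tilde r_{n-k},\qquad \psi_k=h_k+\sigma\tilde h_{n-2-k},$$

$$\psi_{-k-2}=\tilde h_k+\sigma h_{n-2-k},\qquad \psi_{-k}=\tilde h_{k-2}+\sigma h_{n-k}\quad(\text{the last for }k\ge1).$$

This gives every term except the one containing $M$. For $x=\pm1$ we have $\mathbf v(x)=\mathbf e+x\mathbf o$ and $J\mathbf v(x)=x^{n-1}\mathbf v(x)$, so

$$M=\sum_{x=\pm1}\frac{1+\sigma x^n}2\,\mathbf v(x)\mathbf v(x)^T=\sum_{x\in\Omega\cap\{\pm1\}}\mathbf v(x)\mathbf v(x)^T .$$

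For these $x$ we also have $A(x,x)=\mathbf v(x)^TD(\mathbf r+\tilde{\mathbf r})$. Thus $N\mathbf e_0=n^{-2}MD(\mathbf r+\tilde{\mathbf r})$, which is the remaining term.

Finally, $\varphi_k(JA)=\psi_{n-1-k}$ and $\varphi_k(AJ)=\psi_{n-1+k}$, and $\psi$ has period $2n$. Taking $k=n-1-i-j$ shows that the second term of (3.6) has entries $(\psi_{i+j}+\psi_{-i-j-2})/(2n)$. So (3.6) is (3.5) with $R=-JN$. This $R$ is a combination of the symmetric $\sigma$-circulants $\mathbf v(x)\mathbf v(x)^T$, $x\in\Omega\cap\{\pm1\}$. There is no such $x$ when $\sigma=-1$ and $n$ is even. $\square$

## References

[1] A. Aricò, S. Serra-Capizzano, M. Tasche, Fast and numerically stable algorithms for discrete Hartley transforms and applications to preconditioning, *Commun. Inf. Syst.* **5** (2005) 21–68.

[2] D. Bini, P. Favati, On a matrix algebra related to the discrete Hartley transform, *SIAM J. Matrix Anal. Appl.* **14** (1993) 500–507.

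[3] L. I. Bluestein, A linear filtering approach to the computation of discrete Fourier transform, *IEEE Trans. Audio Electroacoust.* **18** (1970) 451–455.

[4] A. Bortoletti, C. Di Fiore, On a set of matrix algebras related to discrete Hartley-type transforms, *Linear Algebra Appl.* **366** (2003) 65–85.

[5] A. W. Bojanczyk, R. P. Brent, F. R. de Hoog, QR factorization of Toeplitz matrices, *Numer. Math.* **49** (1986) 81–94.

[6] R. Chan, X. Jin, M. Yeung, The circulant operator in the Banach algebra of matrices, *Linear Algebra Appl.* **149** (1991) 41–53.

[7] T. F. Chan, An optimal circulant preconditioner for Toeplitz systems, *SIAM J. Sci. Statist. Comput.* **9** (1988) 766–771.

[8] C. Di Fiore, S. Fanelli, P. Zellini, On the best least squares fit to a matrix and its applications, in: C. E. Stedman (ed.), *Algebra and Algebraic Topology*, Nova Science, 2006, 73–109.

[9] C. Di Fiore, P. Zellini, Matrix algebras in optimal preconditioning, *Linear Algebra Appl.* **335** (2001) 1–54.

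[10] G. Heinig, K. Rost, *Algebraic Methods for Toeplitz-like Matrices and Operators.* Birkhäuser: Basel, 1984.

[11] T. Kailath, S.-Y. Kung, M. Morf, Displacement ranks of matrices and linear equations, *J. Math. Anal. Appl.* **68** (1979) 395–407.

[12] B. R. Musicus, Fast MLM power spectrum estimation from uniformly spaced correlations, *IEEE Trans. Acoust. Speech Signal Process.* **33** (1985) 1333–1335.

[13] D. Potts, G. Steidl, Optimal trigonometric preconditioners for nonsymmetric Toeplitz systems, *Linear Algebra Appl.* **281** (1998) 265–292.

[14] F. Tudisco, C. Di Fiore, E. E. Tyrtyshnikov, Optimal rank matrix algebras preconditioners, arXiv:1304.0563 (2013).

[15] E. E. Tyrtyshnikov, Optimal and superoptimal circulant preconditioners, *SIAM J. Matrix Anal. Appl.* **13** (1992) 459–473.
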